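# The Logarithmic Price of Uniform Stability under Quadratic Growth: Shuffled Minibatch Proximal Point Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan and Li (2023) showed that a shuffled minibatch stochastic proximal point method, M-SPP-SWoR, learns at the fast rate under quadratic growth of the population risk. Its uniform stability bound exceeds that of strongly convex empirical risk minimization by a logarithmic factor. We show that no algorithm can remove this factor. There are convex $G$-Lipschitz losses for which every $N$-sample learner with excess risk $\epsilon G^2/\lambda$ under $\lambda$-quadratic growth has stability $\Omega\big(\frac{G}{\lambda N}\log\frac1\epsilon\big)$. M-SPP-SWoR matches this bound at every accuracy down to $\epsilon\asymp1/N$. The lower bound already holds for noiseless distributions with a unique minimizer, and for smooth losses with condition number polynomial in $1/\epsilon$. When the noise is additive, we show that the optimal factor is instead $\sqrt{\log(1/\epsilon)}$, and that it is necessary even at constant condition number.

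## 1 Introduction

Let $\mathcal W\subset\mathbb R^p$ be compact and convex, and let $\ell(w;z)$ be a loss that is convex in $w$. Given $N$ independent samples from a distribution $\mathcal D$ on $\mathcal Z$, the task is to solve

$$
\min_{w\in\mathcal W}R(w):=\mathbb E_{z\sim\mathcal D}[\ell(w;z)].
$$

A Lipschitz convex regularizer can be absorbed into $\ell$. We write $R^*$ for the minimum, $W^*$ for the set of minimizers and $D(w,W^*)$ for the distance to that set. The only curvature we assume is quadratic growth of the population risk:

$$
R(w)-R^*\ge\frac\lambda2D^2(w,W^*)\qquad\text{for all }w\in\mathcal W. \tag{1}
$$

We study how insensitive to a single data point an accurate learner can be in this setting.

### 1.1 Algorithm and Motivation of Study

*The shuffled proximal point method.* M-SPP-SWoR splits the sample into $T$ minibatches $S_1,\dots,S_T$ of size $n$ and draws a uniform permutation $\xi$ of $[T]$. Starting from $w_0\in\mathcal W$, it computes

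$$
w_t=\arg\min_{w\in\mathcal W}\Big\{R_{S_{\xi_t}}(w)+\frac{\gamma_t}2\|w-w_{t-1}\|^2\Big\},\qquad \bar w_T=\frac{2}{T(T+1)}\sum_{t=1}^Tt\,w_t, \tag{2}
$$

where $R_B$ is the empirical risk on $B$.

*Prior results and the question they leave.* With $\gamma_t\asymp\lambda t$, Yuan and Li (2023, Proposition 1) prove that shuffling reduces the uniform stability bound from $\mathcal O\big(\frac G{\lambda n}\big)$ to $\mathcal O\big(\frac{G\log T}{\lambda nT}\big)$. Here $G$ is a Lipschitz constant, which they take to be $\sqrt{2LM}$ for $L$-smooth losses with values in $[0,M]$. The factor $\log T$ then passes into their deviation bound (their Theorem 6).

If each loss is $\lambda$-strongly convex, empirical risk minimization (ERM) has stability $\mathcal O\big(\frac G{\lambda N}\big)$. One might expect the same to be possible under (1), for two reasons. First, the optimal excess risk $G^2/(\lambda N)$ contains no logarithm. Second, the target itself is stable. If $\mathcal D$ and $\mathcal D'$ both satisfy (1), their risks differ by a $2G\,\mathrm{TV}(\mathcal D,\mathcal D')$-Lipschitz function, so their solution sets are at Hausdorff distance at most

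$$
\frac{4G}{\lambda}\,\mathrm{TV}(\mathcal D,\mathcal D'). \tag{3}
$$

This leads to our question: *does the logarithm belong to M-SPP-SWoR, or must every learner pay it?*

### 1.2 Our Contributions and Main Results

Every learner must pay it. We measure excess risk in units of $G^2/\lambda$ and denote the target accuracy by $\epsilon$.

1. **A tight lower bound for all learners.** Theorem 1 shows that accuracy $\epsilon$ can force stability
$$
\Omega\Big(\frac{G}{\lambda N}\log\min\Big\{\frac L\lambda,\frac1\epsilon\Big\}\Big).
$$
The learner may be randomized and computationally unbounded. For convex Lipschitz losses ($L=\infty$), M-SPP-SWoR attains this bound. At the fast rate, the optimal stability is therefore $\Theta\big(\frac{G\log N}{\lambda N}\big)$.

2. **A different sharp rate for additive noise.** If the data enter the loss linearly, Theorem 2 shows that the optimal stability is $\Theta\big(\frac G{\lambda N}\sqrt{\log(1/\epsilon)}\big)$. The lower bound holds with $L/\lambda=\mathcal O(1)$, so good conditioning does not restore the strongly convex rate.

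All bounds are dimension-free, and the hard instances have very large finite dimension. For general smooth losses with bounded $L/\lambda$, our results place the optimal factor between $\sqrt{\log(1/\epsilon)}$ and $\log(1/\epsilon)$ without determining it.

### 1.3 Related Work

*Upper bounds on stability.* Stability of order $1/(\lambda N)$ is classical for strongly convex losses, both for ERM (Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2010) and for smooth SGD (Hardt et al., 2016). Charles and Papailiopoulos (2018) treat the Polyak–Łojasiewicz and quadratic growth conditions, imposed on every empirical risk. Wang et al. (2017) analyze minibatch proximal steps through stability. Yuan and Li (2023) extend that analysis to population growth and observe the benefit of shuffling.

*Lower bounds on stability.* Bassily et al. (2020) and Attia and Koren (2021) prove lower bounds for particular gradient methods. Two techniques apply to general algorithms. Chen et al. (2018) derive trade-offs from statistical minimax rates, and Chakraborty et al. (2026) couple samples from two distributions. Neither can detect our logarithm, because the minimax rate and the bound (3) contain none. We use the same coupling step, but on a large family of distributions at once. The tightness of generalization bounds for a given stability constant is a separate question; see Dewasurendra (2026).

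*Tools from geometry and coding.* Our lower bounds are obstructions to Lipschitz extension, a subject in which Johnson and Lindenstrauss (1984) gave early Hilbert-valued examples. We use the Markov type inequality of Ball (1992). The graph indexing our hard distributions is a mod-2 homology cover, as in Arzhantseva et al. (2012). Its edge coloring is a variant of the tree codes of Schulman (1996). The upper bound for additive noise adapts the convex-combination approach to Kirszbraun's theorem (Minty, 1970).

### 1.4 Notation and Paper Organization

*Notation.* Norms are Euclidean, $\kappa=L/\lambda$, and $\triangle$ is symmetric difference. We write $S\doteq S'$ for samples that differ in one entry. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

*Organization.* Section 2 treats general convex losses and Section 3 treats additive noise. Section 4 compares the results with earlier bounds, and Section 5 concludes. Full proofs are in the appendices.

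## 2 Optimal Uniform Stability for Convex Losses

### 2.1 Basic Assumptions

A *problem* is a triple $(\mathcal W,\mathcal Z,\ell)$. A learner knows the problem and $\lambda$. It maps a sample $S\in\mathcal Z^N$ and a random seed $\xi$ to $A(S,\xi)\in\mathcal W$.

**Assumption 1.** Each $\ell(\cdot;z)$ is convex, $G$-Lipschitz and $L$-smooth on $\mathcal W$. The value $L=\infty$ means that no smoothness is required.

**Definition 1 (Accuracy and stability).** A distribution is *admissible* if its risk satisfies (1). A learner is *$\epsilon$-accurate* if $\mathbb E[R(A(S,\xi))-R^*]\le\epsilon G^2/\lambda$ for every admissible distribution. Its *uniform stability* is

$$
\varrho(A):=\sup_{S\doteq S'}\mathbb E_\xi\|A(S,\xi)-A(S',\xi)\|.
$$

This is the quantity bounded by Yuan and Li. The best stability that can be guaranteed is

$$
\varrho^*(N,\epsilon,\kappa):=\sup_{(\mathcal W,\mathcal Z,\ell)}\ \inf_{A\ \epsilon\text{-accurate}}\varrho(A),
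$$

where the supremum runs over problems of any dimension that satisfy Assumption 1.

### 2.2 Main Results

We first record the upper bound in a form that needs neither smoothness nor a minimum minibatch size.

**Proposition 1.** *Suppose that Assumption 1 holds, and set $\gamma_t=\lambda t/4$ in (2). For all $n,T\ge1$ and every admissible distribution,*

$$
\mathbb E[R(\bar w_T)-R^*]\le\frac{G^2}\lambda\Big(\frac4{T^2}+\frac{64}{nT}\Big),\qquad \varrho\le\frac{8G(1+\log T)}{\lambda nT}.
$$

*Proof.* The argument is that of Wang et al. (2017) and Yuan and Li (2023). It is given in Appendix A.1 for completeness. ∎

Our main result is the converse.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds whenever $\min\{\kappa,1/\epsilon\}\ge C$. There is a problem satisfying Assumption 1, with $\mathcal W$ a Euclidean ball, $\mathcal Z$ finite and $\ell\ge0$, on which, for every $N$, every $\epsilon$-accurate learner satisfies*

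$$
\varrho(A)\gtrsim\frac G{\lambda N}\log\min\Big\{\kappa,\frac1\epsilon\Big\}.
$$

*This remains true if accuracy is required only for admissible distributions with $R^*=0$ and a unique minimizer.*

*Proof.* We construct a 3-regular graph whose vertices are distributions on $m$ data points, with neighbors differing in one point. Their minimizers have $k\asymp\log m$ orthogonal blocks, one for each scale of distance in the graph. Any map that approximately tracks block $j$ must have mean squared increment of order $j$ along edges. Summing over blocks gives increments of order $k$. The main difficulty is to realize these minimizers by convex Lipschitz losses with a growth constant that does not deteriorate with $k$. See Appendix A.2 for the full proof. ∎

**Corollary 1.** *If $256/N\le\epsilon\le1/C$ and $1/\epsilon\le\kappa\le\infty$, then*

$$
\varrho^*(N,\epsilon,\kappa)\asymp\frac G{\lambda N}\log\frac1\epsilon,
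$$

*and M-SPP-SWoR attains this order.*

*Proof.* Apply Proposition 1 with $T=\lceil\sqrt{8/\epsilon}\,\rceil$ and $n=\lfloor N/T\rfloor$, discarding unused samples. Since $nT\ge N/2$, the learner is $\epsilon$-accurate and has the stated stability. Theorem 1 gives the lower bound. ∎

**Remark 1 (The factor $\log T$).** Proposition 1 gives accuracy $68/T$. For large $T$ and $\kappa$, any learner with that guarantee needs stability of order $\frac G{\lambda nT}\log\min\{\kappa,T\}$ in the worst case. Thus $\log T$ is optimal whenever $T$ is at most polynomial in $\kappa$, for every minibatch size. This does not exclude logarithm-free deviation bounds proved by other methods.

**Remark 2 (Stability of the loss).** Our lower bounds use only $\|\mathbb E_\xi A(S,\xi)-\mathbb E_\xi A(S',\xi)\|$. If we add to $\mathcal Z$ an affine loss of slope $G$ in every direction, then $\sup_z|\mathbb E_\xi[\ell(A(S,\xi);z)-\ell(A(S',\xi);z)]|$ is at least $G$ times this norm. Hence the optimal uniform stability of the loss, in the setting of Corollary 1, is $\Theta\big(\frac{G^2}{\lambda N}\log\frac1\epsilon\big)$.

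## 3 A Sharp Analysis for Additive Noise

A problem has *additive noise* if $\ell(w;z)=F(w)-\langle z,w\rangle$ for a fixed convex function $F$ and vectors $\|z\|\le G$.

**Theorem 2.** *There is an absolute constant $C$ for which the following statements hold.*

*(a) For every $G,\lambda>0$ and $\epsilon\le1/C$, there is an additive-noise problem satisfying Assumption 1, with $\kappa\le C$, $0\le\ell\le M$ and $\sqrt{LM}\asymp G$, on which every $\epsilon$-accurate learner satisfies*

$$
\varrho(A)\gtrsim\frac G{\lambda N}\sqrt{\log(1/\epsilon)}.
$$

*(b) For every additive-noise problem satisfying Assumption 1 and every $\epsilon\in[6/N,1/2]$, some deterministic $\epsilon$-accurate learner satisfies*

$$
\varrho(A)\lesssim\frac G{\lambda N}\sqrt{\log(1/\epsilon)}.
$$

*Proof.* Part (a) uses a multiscale construction on the hypercube. For part (b), we repeatedly halve the error of a Lipschitz estimator while adding a constant to its *squared* Lipschitz constant. See Appendix B. ∎

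**Remark 3.** Part (a) concerns bounded, smooth and well-conditioned losses. It rules out a stability guarantee of order $\sqrt{LM}/(\lambda N)$ for any fast-rate learner under the assumptions of Yuan and Li.

**Remark 4.** Suppose that the noise is additive and every admissible risk has a unique minimizer. The minimizer is then a $(2/\lambda)$-Lipschitz function of $\mathbb E z$, by (12) below. Kirszbraun's theorem extends this function to $\mathbb R^p$ with the same constant. The last step of Appendix B.2 then gives stability $\mathcal O(G/(\lambda N))$ at the fast rate. So the non-additive noise in Theorem 1 and the non-unique minimizers in Theorem 2(a) are both needed.

## 4 Comparison with Prior Results

Table 1 lists stability bounds in units of $G/(\lambda N)$. To our knowledge, Theorems 1 and 2 are the first lower bounds for all learners that separate population quadratic growth from strong convexity of the losses in terms of uniform stability. The two settings have the same optimal excess risk.

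| Source | Curvature and noise | Learner | Stability |
|---|---|---|---|
| Shalev-Shwartz et al. (2010) | every loss strongly convex | ERM | $\mathcal O(1)$ |
| Yuan and Li (2023) | population growth, $G=\sqrt{2LM}$ | M-SPP-SWoR | $\mathcal O(\log T)$ |
| Two-point method of Chakraborty et al. (2026) | population growth | any | at best $\Omega(1)$ |
| **Corollary 1** | population growth | optimal | $\Theta(\log N)$ |
| **Theorem 2** | population growth, additive noise | optimal | $\Theta(\sqrt{\log N})$ |

*Table 1: Stability bounds. The last two rows are evaluated at $\epsilon\asymp1/N$.*

## 5 Conclusions and Future Prospects

For convex Lipschitz losses, moving the curvature assumption from each loss to the population risk costs exactly a logarithm in uniform stability. One shuffled pass of minibatch proximal steps attains the optimal trade-off. For smooth losses, with $256/N\le\epsilon\le1/C$ and $\kappa\ge C$, we have proved

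$$
\log\min\{\kappa,1/\epsilon\}+\sqrt{\log(1/\epsilon)}\ \lesssim\ \frac{\lambda N}G\,\varrho^*(N,\epsilon,\kappa)\ \lesssim\ \log(1/\epsilon).
$$

Three questions remain open:

- Is the left-hand side the true order for all $\kappa$?
- What is the smallest dimension in which the full logarithm is forced?
- Is a logarithm needed when the population risk is strongly convex but the losses are only convex?

## Appendix A. Proofs for the Results in Section 2

### A.1 Proof of Proposition 1

Let $w^+$ be the result of one proximal step with center $w$, modulus $\gamma$ and minibatch $B$ of size $n$. Strong convexity gives, for all $y\in\mathcal W$,

$$
R_B(w^+)-R_B(y)\le\frac\gamma2\big(\|y-w\|^2-\|y-w^+\|^2-\|w^+-w\|^2\big). \tag{4}
$$

Adding two instances of (4) shows that $w^+$ is nonexpansive in $w$. In the same way, replacing one point of $B$ moves $w^+$ by at most $2G/(n\gamma)$.

A modified minibatch is used at time $t$ with probability $1/T$. Hence $\varrho\le\frac1T\sum_t\frac{2G}{n\gamma_t}$, which gives the stability bound.

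For the risk bound, note that the permuted minibatches are still independent. Put $\Delta_t=\mathbb E[R(w_t)-R^*]$ and $D_t^2=\mathbb E D^2(w_t,W^*)$. Exchanging one sample with an independent copy gives $\mathbb E[R(w_t)-R_{S_{\xi_t}}(w_t)]\le2G^2/(n\gamma_t)$. Apply (4) with $y$ the projection of $w_{t-1}$ onto $W^*$ to obtain

$$
\Delta_t\le\frac{\lambda t}8(D_{t-1}^2-D_t^2)+\frac{8G^2}{\lambda nt}.
$$

By (1), $\Delta_t\ge\frac12\Delta_t+\frac\lambda4D_t^2$, and therefore

$$
\Delta_t\le\frac\lambda4\big(tD_{t-1}^2-(t+2)D_t^2\big)+\frac{16G^2}{\lambda nt}.
$$

Multiplying by $t+1$ and summing yields $\sum_tt\Delta_t\le\frac\lambda2D_0^2+\frac{32G^2T}{\lambda n}$. Lipschitz continuity and (1) give $D_0\le2G/\lambda$. Convexity of $R$ completes the proof. ∎

### A.2 Proof of Theorem 1

Replacing $\ell(w;z)$ by $a\,\ell(w/b;z)$ on $b\mathcal W$ leaves $\kappa$, $\epsilon$ and $\lambda\varrho/G$ unchanged, and can produce any pair $(G,\lambda)$. We may therefore use any convenient normalization. We often use $y/2\le1-e^{-y}$ for $y\in[0,1]$, and $1-e^{-y}\le y$ for $y\ge0$.

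The first lemma collects two standard tools.

**Lemma 1.** *(a) Let $\bar A(\mathcal D)=\mathbb E_{S\sim\mathcal D^N,\xi}A(S,\xi)$. Then*

$$
\|\bar A(\mathcal D)-\bar A(\mathcal D')\|\le N\varrho(A)\,\mathrm{TV}(\mathcal D,\mathcal D').
$$

*If $A$ is $\epsilon$-accurate on an admissible $\mathcal D$, then $D(\bar A(\mathcal D),W^*)\le\sqrt{2\epsilon}\,G/\lambda$.*

*(b) Let $(U_t)$ be the stationary simple random walk on a finite regular graph. Let $X$ and $\Psi$ be Euclidean-valued maps on its vertices with $\|X-\Psi\|\le\eta$ everywhere. For every integer $\tau\ge1$,*

$$
\mathbb E\|\Psi(U_1)-\Psi(U_0)\|^2\ge\frac1\tau\Big(\frac12\mathbb E\|X(U_\tau)-X(U_0)\|^2-4\eta^2\Big).
$$

*Proof.* (a) Couple the two samples so that they differ in $N\,\mathrm{TV}(\mathcal D,\mathcal D')$ entries on average, and change these entries one at a time. The second claim follows from (1) and Jensen's inequality.

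(b) The transition matrix is symmetric, and $1-y^\tau\le\tau(1-y)$ on $[-1,1]$. Diagonalizing gives Ball's inequality

$$
\mathbb E\|\Psi(U_\tau)-\Psi(U_0)\|^2\le\tau\,\mathbb E\|\Psi(U_1)-\Psi(U_0)\|^2.
$$

Combine it with $\|X(U_\tau)-X(U_0)\|^2\le2\|\Psi(U_\tau)-\Psi(U_0)\|^2+8\eta^2$. ∎

**The colored graph.** Let $k$ be an even integer larger than a suitable absolute constant. Set

$$
m=16^k,\qquad\tau_j=m2^{-j},\qquad q_j=e^{-1/\tau_j}\qquad(0\le j\le k).
$$

Note that $\tau_k^4=m^3$. Fix a finite 3-regular graph with edge set $E$ and girth greater than $2m^2$; such graphs exist for every girth (Erdős and Sachs, 1963). Paths are simple and are identified with their edge sets. Given a coloring $E\to[m]$, let $E_i$ be the set of edges of color $i$. For $a\subseteq E$, let $d(a)$ be the number of colors in $a$.

**Lemma 2.** *There is a coloring in which every path $a$ with $1\le l<m$ edges satisfies*

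$$
l-d(a)\le\frac{6l}{\log_2(m/l)}.
$$

*In particular, $d(a)\ge l/2$ if $l\le\tau_{12}$.*

*Proof.* We use the Lovász local lemma (Alon and Spencer, 2016, Lemma 5.1.1). It concerns finitely many events $B_a$ determined by independent variables. If weights $\omega_a\in(0,1)$ satisfy $\mathbb P(B_a)\le\omega_a\prod_{a'}(1-\omega_{a'})$, with the product over the other events sharing a variable with $B_a$, then all the events can be avoided.

Color the edges independently and uniformly. Let $B_a$ be the event that the inequality fails for $a$. When the edges of $a$ are exposed in order, each repeats an earlier color with conditional probability at most $l/m$. A union bound over the positions of the repeats gives

$$
\mathbb P(B_a)\le2^l(l/m)^{6l/\log_2(m/l)}=32^{-l}.
$$

Take $\omega_a=8^{-|a|}$. Each edge lies on at most $l'2^{l'}$ paths of length $l'$. Since $1-y\ge4^{-y}$ on $[0,1/2]$, the product is at least $4^{-l\sum_{l'}l'4^{-l'}}\ge4^{-l}$. So the local lemma applies. ∎

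Fix such a coloring and a vertex $v_0$. A *state* is a set $u\subseteq E$ whose set of odd-degree vertices is $\{v_0\}\triangle\{v\}$ for some vertex $v=v(u)$. Its neighbors are the states $u\triangle\{e\}$, where $e$ is one of the three edges at $v(u)$. This defines a finite 3-regular graph on the states.

**Lemma 3.** *Let $u,u'$ be states and $a=u\triangle u'$.*

*(a) If $|a|\le m^2$, then $a$ is a possibly empty path from $v(u)$ to $v(u')$.*

*(b) If $d(a)<\tau_{13}$, then $a$ is such a path and $|a|\le2d(a)$.*

*Proof.* The odd-degree vertices of $a$ are $\{v(u)\}\triangle\{v(u')\}$. If $a$ has no cycle, it is a forest with at most two leaves, and hence the asserted path. In (a), cycles are excluded by the girth. In (b), Lemma 2 shows that $a$ contains no path with $\tau_{12}$ edges. So it has no cycle, and it is a path shorter than $\tau_{12}$. Lemma 2 then gives $|a|\le2d(a)$. ∎

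**The minimizers and the data points.** For $1\le j\le k$, define the unit vectors

$$
\phi_j(u)=\bigotimes_{i=1}^m\big(\sqrt{q_j}\,\mathbf e_*+\sqrt{1-q_j}\,\mathbf e_{u\cap E_i}\big),\qquad
\chi(u)=\bigotimes_{e\in E}\big(\sqrt{q_0}\,\mathbf e_*+\sqrt{1-q_0}\,\mathbf e_{u\cap\{e\}}\big). \tag{5}
$$

In each factor, $\mathbf e_*$ and the vectors indexed by subsets are orthonormal. Thus

$$
\langle\phi_j(u),\phi_j(u')\rangle=q_j^{d(u\triangle u')},\qquad\langle\chi(u),\chi(u')\rangle=q_0^{|u\triangle u'|}.
$$

Put

$$
x_j(u)=\sqrt{j\tau_j}\,\phi_j(u),\qquad\tilde x(u)=\bigoplus_{j=1}^kx_j(u),\qquad x(u)=\sqrt{\tau_k}\,\chi(u)\oplus\tilde x(u).
$$

Then $\|x(u)\|^2\le3m$. The data points attached to $u$ are the $m$ polytopes

$$
Z_i(u)=\operatorname{conv}\{x(u'):\ u'\text{ a state with }u'\cap E_i=u\cap E_i\}.
$$

They all contain $x(u)$. If $u$ and $u'$ are neighbors, then $Z_i(u)=Z_i(u')$ for all but at most one $i$. The key lemma says that the distances to these polytopes have quadratic growth outside a small ball.

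**Lemma 4.** *Let $f_u(w)=\sum_{i=1}^mD(w,Z_i(u))$ and $r_0=k^2\sqrt{\tau_k}$. There is an absolute constant $C_1\ge1$ such that, for every state $u$ and all $\|w\|\le m$,*

$$
\|w-x(u)\|^2\le C_1\big(f_u(w)+r_0^2\big).
$$

*Proof.* Let $y$ be the projection of $w$ onto the convex hull of all the points $x(u')$. Then $f_u(y)\le f_u(w)$ and $f_u(w)\ge m\|w-y\|\ge\frac12\|w-y\|^2$. It therefore suffices to treat points of the hull.

So let $w=\mathbb E\,x(u')$ for a random state $u'$. Write $a=u\triangle u'$, $v=v(u)$ and $f=f_u(w)$. Since $\|w-x(u)\|^2\le12m$, we may assume $f\le m$. For $1\le s\le k$, define

$$
\mathcal A_s=\{\tau_s<d(a)\le2\tau_s\},\qquad\theta_s=\mathbb P(\mathcal A_s),\qquad y_s=\mathbb E\big[(\tilde x(u')-\tilde x(u))\mathbf 1_{\mathcal A_s}\big].
$$

Outside these events $d(a)\le\tau_k$, so $\|\tilde x(u')-\tilde x(u)\|^2\le\sum_j2j\,d(a)\le2k^2\tau_k$. Including the $\chi$ block, we get

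$$
\|w-x(u)\|\le(k+1)\sqrt{2\tau_k}+\sum_{s=1}^k\|y_s\|. \tag{6}
$$

*Step 1: the mass at each scale.* Let $g_{ij}$ be $\phi_j(u)$ with its $i$-th factor replaced by $q_j^{-1/2}\mathbf e_*-(1-q_j)^{-1/2}\mathbf e_{u\cap E_i}$. Then $\|g_{ij}\|^2\le4\tau_j$ and

$$
\langle g_{ij},\phi_j(u')\rangle=\mathbf 1_{\{a\cap E_i\ne\emptyset\}}\,q_j^{d(a)-1}.
$$

Fix $s$. Let $g_i$ have component $s^{-1}\sqrt{j/\tau_j}\,g_{ij}$ in block $j$ for $j\le s$, and zero elsewhere. Then $\|g_i\|\le2$ and

$$
\langle g_i,x(u')\rangle=\mathbf 1_{\{a\cap E_i\ne\emptyset\}}\sum_{j\le s}\frac js\,q_j^{d(a)-1}.
$$

This functional is nonnegative at every state and vanishes on $Z_i(u)$. On $\mathcal A_s$, the sum over $j$ is at least $s/(2e^2)$. Hence

$$
2D(w,Z_i(u))\ge\langle g_i,w\rangle\ge\frac s{2e^2}\,\mathbb P(\mathcal A_s,\ a\cap E_i\ne\emptyset).
$$

Summing over $i$ and using $d(a)>\tau_s$ on $\mathcal A_s$ gives

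$$
\theta_s\le\frac{30f}{s\tau_s}. \tag{7}
$$

*Step 2: independent short paths share few edges.* Let $\nu(e)=\mathbb P(|a|\le m,\ e\in a)$. We claim that

$$
\sum_{e\in E}\nu(e)^2\le257\,\tau_k. \tag{8}
$$

By Lemma 3(a), an edge $e$ with $\nu(e)>0$ lies on a path from $v$ of length at most $m$. Let $\pi(e)$ be the initial segment of that path ending with $e$. By the girth condition, the union of two paths from $v$ of length at most $m^2$ is a tree. So every such path that contains $e$ begins with $\pi(e)$.

At each depth $|\pi(e)|$, the values $\nu(e)$ sum to at most one. Edges of depth at most $\tau_k$ therefore contribute at most $\tau_k$ to (8). Let $B$ be the set of deeper edges with $\nu(e)>0$; we may assume it is nonempty. Put

$$
B_i=\{e\in B:\pi(e)\cap E_i\ne\emptyset\},\qquad\sigma^2=\sum_{e\in B}\nu(e)^2,\qquad\sigma_i^2=\sum_{e\in B_i}\nu(e)^2.
$$

By Lemma 2, each $e\in B$ belongs to at least $\tau_k/2$ of the sets $B_i$. Thus $\sum_i\sigma_i\ge\sum_i\sigma_i^2/\sigma\ge\tau_k\sigma/2$.

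Let $h_e$ be $\chi(u)$ with its factor at $e$ replaced by $\mathbf e_{\{e\}\setminus u}$. These vectors are orthonormal, and

$$
\langle h_e,\chi(u')\rangle=\sqrt{1-q_0}\;\mathbf 1_{\{e\in a\}}\,q_0^{|a|-1}.
$$

For $\sigma_i>0$, consider the unit vector $h=\sigma_i^{-1}\sum_{e\in B_i}\nu(e)h_e$ in the $\chi$ block. Keeping only the event $|a|\le m$ gives

$$
\langle h,w\rangle\ge\tfrac14\sqrt{\tau_k/m}\;\sigma_i.
$$

Now let $x(u'')$ be one of the points generating $Z_i(u)$, so that $b=u\triangle u''$ has no edge of color $i$.

- If $|b|\le m^2$, then $b$ is a path from $v$. It contains no $e\in B_i$, since it would then contain $\pi(e)$. So $\langle h,x(u'')\rangle=0$.
- If $|b|>m^2$, the Cauchy–Schwarz inequality and $\tau_k(1-q_0)\le1$ give $\langle h,x(u'')\rangle\le\sqrt{|b|}\exp(-(|b|-1)/m)\le1/m$.

It follows that $D(w,Z_i(u))\ge\frac14\sqrt{\tau_k/m}\,\sigma_i-1/m$, which also holds when $\sigma_i=0$. Summing over $i$,

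$$
2m\ge f+1\ge\frac{\tau_k^{3/2}\,\sigma}{8\sqrt m}.
$$

Hence $\sigma^2\le256\,m^3/\tau_k^3=256\,\tau_k$, which proves (8).

*Step 3: the displacement at each scale.* Let $u',u''$ be independent copies of the random state. Put $a'=u\triangle u'$ and $a''=u\triangle u''$, and write $d'=d(a')$, $d''=d(a'')$ and $d^*=d(a'\triangle a'')$. Let $o$ be the number of colors that occur in both $a'$ and $a''$, so that $d^*\ge d'+d''-2o$. We have

$$
\langle\tilde x(u')-\tilde x(u),\tilde x(u'')-\tilde x(u)\rangle=\sum_{j=1}^kj\tau_j\big(1-q_j^{d'}-q_j^{d''}+q_j^{d^*}\big). \tag{9}
$$

The bracket is at most $2$. It also equals

$$
(1-q_j^{d'})(1-q_j^{d''})+q_j^{d^*}-q_j^{d'+d''}\le\frac{d'd''}{\tau_j^2}+\frac{2o}{\tau_j}.
$$

Suppose that both copies lie in $\mathcal A_s$. Using the first bound for $j>s$ and the second for $j\le s$, we find that (9) is at most $14s\tau_s+2s^2o$. We next show that

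$$
o\le\frac{60\tau_s}s+|a'\cap a''|\,\mathbf 1_{\{|a'|,|a''|\le m\}}. \tag{10}
$$

For $s\le15$, this follows from $o\le2\tau_s$. For $s\ge16$, we have $d',d'',d^*\le4\tau_s<\tau_{13}$. By Lemma 3(b), the sets $a'$, $a''$ and $a'\triangle a''=u'\triangle u''$ are paths with at most $8\tau_s\le m$ edges. A common color either occurs on $a'\cap a''$ or is repeated on the path $a'\triangle a''$. By Lemma 2, that path has at most $48\tau_s/(s-3)\le60\tau_s/s$ repeats. This proves (10).

The expectation of the last term in (10) is $\sum_e\nu(e)^2$. Integrating (9) over the event that both copies lie in $\mathcal A_s$, and using (8), gives

$$
\|y_s\|^2\le134\,s\tau_s\theta_s^2+514\,k^2\tau_k. \tag{11}
$$

*Step 4: summing over scales.* Let $b_s=\sqrt{s\tau_s}$. By (7), $\theta_sb_s\le\min\{b_s,30f/b_s\}$. Also $b_{s+1}\le\sqrt{3/4}\,b_s$ for $s\ge2$. Splitting the sum according to whether $b_s\le\sqrt f$ gives two geometric series, so $\sum_s\theta_sb_s\lesssim\sqrt f$. Now (6) and (11) yield $\|w-x(u)\|\lesssim\sqrt f+k^2\sqrt{\tau_k}$. ∎

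Next we show that the points $x(u)$ cannot be tracked with small increments.

**Lemma 5.** *If $\|\Phi(u)-x(u)\|\le\sqrt{\tau_{k/2}}$ for every state $u$, then $\|\Phi(u)-\Phi(u')\|\ge k/10$ for some neighbors $u,u'$.*

*Proof.* Let $(U_t)$ be the stationary walk on states, and fix $12\le j\le k/2$. For $t\le\tau_j$, Lemma 3(a) shows that $U_0\triangle U_t$ is a path ending at $v(U_t)$. At most one of the three edges at that vertex lies on the path. Its length therefore increases by one with probability at least $2/3$, and otherwise decreases by one.

By Lemma 2, $d=d(U_0\triangle U_{\tau_j})$ satisfies $\mathbb E d\ge\tau_j/6$. Since $d\le\tau_j$,

$$
\mathbb E\|x_j(U_{\tau_j})-x_j(U_0)\|^2=2j\tau_j\,\mathbb E\big[1-e^{-d/\tau_j}\big]\ge\frac{j\tau_j}6.
$$

Apply Lemma 1(b) to block $j$ of $\Phi$, with $\tau=\eta^2=\tau_j$. Its mean squared increment is at least $j/12-4$. The blocks are orthogonal, so for large $k$,

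$$
\mathbb E\|\Phi(U_1)-\Phi(U_0)\|^2\ge\sum_{j=12}^{k/2}\Big(\frac j{12}-4\Big)\ge\frac{k^2}{100}.\qquad∎
$$

*Proof of Theorem 1.* Let $k$ be the largest even integer with $2C_1m^2\le\min\{\kappa,1/\epsilon\}$. If $C$ is large enough, then $k$ is as large as required, and $k\asymp\log\min\{\kappa,1/\epsilon\}$.

Let $\mathcal W$ be the ball of radius $m$ about the origin. Let $\mathcal Z$ consist of all polytopes $Z_i(u)$ and all singletons $\{x(u)\}$. Define

$$
\ell(w;z)=H(D(w,z)),\qquad H(y)=\begin{cases}my^2/2,&y\le1/m,\\ y-1/(2m),&y>1/m.\end{cases}
$$

This loss is a Moreau envelope of $D(\cdot,z)$, so it is nonnegative, convex, $1$-Lipschitz and $m$-smooth. Take $G=1$ and $\lambda=1/(2C_1m)$. The condition number is $2C_1m^2\le\kappa$.

Let $\mathcal D_u$ be the law of $Z_i(u)$ for uniform $i\in[m]$. With $\beta=r_0/m\le1/2$, let $\mathcal D'_u$ be the mixture that draws from $\mathcal D_u$ with probability $1-\beta$ and otherwise returns $\{x(u)\}$. The risk $R$ of $\mathcal D'_u$ vanishes at $x(u)$. To check (1), write $\delta=\|w-x(u)\|$.

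- If $\delta\ge2\sqrt{C_1}\,r_0$, Lemma 4 gives $R(w)\ge\frac1{2m}\big(f_u(w)-\frac12\big)\ge\frac{\delta^2}{4C_1m}$.
- Otherwise, $R(w)\ge\beta H(\delta)\ge\frac\beta2\min\{m\delta^2,\delta\}\ge\frac{\delta^2}{4C_1m}$.

Thus $\mathcal D'_u$ is admissible, with $R^*=0$ and unique minimizer $x(u)$.

Suppose that $A$ is $\epsilon$-accurate on these distributions and that $N\varrho(A)<km/10$. Put $\Phi(u)=\bar A(\mathcal D_u)$. By Lemma 1(a), for large $k$,

$$
\|\Phi(u)-x(u)\|\le N\varrho(A)\beta+\frac{\sqrt{2\epsilon}}\lambda\le k^3\sqrt{\tau_k}+3C_1\le2^{k/4}\sqrt{\tau_k}=\sqrt{\tau_{k/2}}.
$$

For neighbors $u,u'$ we have $\mathrm{TV}(\mathcal D_u,\mathcal D_{u'})\le1/m$, so $\|\Phi(u)-\Phi(u')\|<k/10$. This contradicts Lemma 5. Hence

$$
\varrho(A)\ge\frac{km}{10N}=\frac k{20C_1}\cdot\frac G{\lambda N}.\qquad∎
$$

## Appendix B. Proofs for the Results in Section 3

### B.1 Proof of Theorem 2(a)

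Here we set $m=2^k$ and $\tau_j=m2^{-j}$, where $k$ is the largest even integer with $m^2\le1/\epsilon$. The states are $u\in\{\pm1\}^m$, with Hamming distance $d(u,u')$. As in (5), take unit vectors with $\langle\phi_j(u),\phi_j(u')\rangle=e^{-d(u,u')/\tau_j}$. With $\alpha=1/200$, define the compact convex sets

$$
Y_j(u)=\big\{\sqrt{\tau_j}\,\mathbb E_\mu\phi_j(u''):\ \mathbb E_\mu d(u,u'')\le\alpha\tau_j\big\},\qquad P(u)=\{u\}\times\prod_{j=1}^kY_j(u),
$$

where $\mu$ ranges over distributions of $u''$ on the cube. By Jensen's inequality, $Y_j(u)$ lies within $\sqrt{2\alpha\tau_j}$ of $\sqrt{\tau_j}\,\phi_j(u)$.

*The sets vary slowly.* Let $d=d(u,u')$. A distribution that is feasible for $Y_j(u')$ becomes feasible for $Y_j(u)$ after mixing in the point mass at $u$ with weight $d/(\alpha\tau_j+d)$. This moves the associated point by at most $2\sqrt{\tau_j}\min\{1,d/(\alpha\tau_j)\}$. The squares of these bounds form two geometric series, with total at most $16d/\alpha$. Hence every point of $P(u')$ has squared distance at most $C_2d$ from $P(u)$, where $C_2=4+16/\alpha$.

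*The problem.* Let $\mathcal K=\operatorname{conv}\bigcup_uP(u)$, which lies in the ball of radius $\sqrt{2m}$. On the ball $\mathcal W$ of radius $m$, define

$$
\ell(w;z)=\frac1{2m}D^2(w,\mathcal K)+m-\langle z,w\rangle,\qquad z\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_m\},
$$

where $\mathbf e_i$ are the coordinate vectors of the first factor. We may take $G=3$, $L=1/m$ and $M=4m$.

Let $\mathcal D_u$ be uniform on $\{u_i\mathbf e_i\}_{i\in[m]}$, and put $\bar u=(u,0)$. If $y$ is the projection of $w$ onto $\mathcal K$, the risk of $\mathcal D_u$ satisfies

$$
mR(w)-m^2+\tfrac32m=\tfrac12\|w-y-\bar u\|^2+\big(m-\langle\bar u,y\rangle\big).
$$

Write $y$ as an average of points in the sets $P(u')$. Then

$$
m-\langle\bar u,y\rangle=2\,\mathbb E\,d(u,u')\ge\frac2{C_2}D^2(y,P(u)).
$$

The vector $\bar u$ is normal to $\mathcal K$ along $P(u)$, so both terms vanish on $P(u)+\bar u\subset\mathcal W$. It follows that $W^*=P(u)+\bar u$ and $m(R(w)-R^*)\ge D^2(w,W^*)/C_2$. Thus $\mathcal D_u$ is admissible for $\lambda=2/(C_2m)$, and $\kappa=C_2/2$.

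*The lower bound.* Let $A$ be $\epsilon$-accurate and put $\Phi(u)=\bar A(\mathcal D_u)$. Fix $2\le j\le k/2$. By Lemma 1(a), for large $k$, block $j$ of $\Phi(u)$ is within $\sqrt{2\alpha\tau_j}+3C_2\le2\sqrt{\alpha\tau_j}$ of $\sqrt{\tau_j}\,\phi_j(u)$.

During its first $\tau_j\le m/4$ steps, the walk on the cube moves away from its starting point with probability at least $2/3$ at each step. Therefore

$$
\tau_j\,\mathbb E\|\phi_j(U_{\tau_j})-\phi_j(U_0)\|^2\ge\mathbb E\,d(U_0,U_{\tau_j})\ge\tau_j/3.
$$

By Lemma 1(b), block $j$ of $\Phi$ has mean squared increment at least $1/6-16\alpha\ge1/12$. Summing over $j$, some neighbors satisfy $\|\Phi(u)-\Phi(u')\|\gtrsim\sqrt k$. Their distributions are at total variation distance $1/m$. Lemma 1(a) gives $\varrho(A)\gtrsim m\sqrt k/N\asymp\frac G{\lambda N}\sqrt{\log(1/\epsilon)}$. ∎

### B.2 Proof of Theorem 2(b)

Normalize $G=\lambda=1$. Let $\mathcal X$ be the set of means of admissible distributions, which we may assume is nonempty. For $\zeta\in\mathcal X$, let $W(\zeta)$ be the set of minimizers of $F-\langle\zeta,\cdot\rangle$.

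If $w'\in W(\zeta')$ and $w$ is its projection onto $W(\zeta)$, then (1) and the optimality of $w'$ give $\frac12\|w'-w\|^2\le\langle\zeta'-\zeta,w'-w\rangle$. Hence

$$
D(w',W(\zeta))\le2\|\zeta-\zeta'\|. \tag{12}
$$

**Lemma 6.** *Let $\mathcal X_0\subseteq\mathcal X$ be finite and nonempty. Suppose that $\Phi:\mathbb R^p\to\mathcal W$ is $\Lambda$-Lipschitz and that $D(\Phi(\zeta),W(\zeta))\le\delta$ on $\mathcal X_0$. Then some $\sqrt{\Lambda^2+32}$-Lipschitz map $\Phi_+:\mathbb R^p\to\mathcal W$ satisfies $D(\Phi_+(\zeta),W(\zeta))\le\delta/2$ on $\mathcal X_0$.*

*Proof.* For $\zeta\in\mathcal X_0$, let $y(\zeta)$ be the projection of $\Phi(\zeta)$ onto $W(\zeta)$. Take $\zeta,\zeta'\in\mathcal X_0$ and write $t=\|\zeta-\zeta'\|$. The projection inequality and (12) give

$$
\langle\Phi(\zeta)-y(\zeta),\,y(\zeta')-y(\zeta)\rangle\le2\delta t.
$$

Adding the symmetric inequality gives $\|y(\zeta)-y(\zeta')\|^2\le\Lambda t\|y(\zeta)-y(\zeta')\|+4\delta t$. Hence

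$$
\|y(\zeta)-y(\zeta')\|^2\le\Lambda^2t^2+8\delta t\le(\Lambda^2+16)t^2+\delta^2. \tag{13}
$$

Put $\Lambda_+^2=\Lambda^2+32$. For a distribution $\mu$ of $\zeta'$ on $\mathcal X_0$, write $\bar\zeta=\mathbb E_\mu\zeta'$ and $\bar y=\mathbb E_\mu y(\zeta')$. Given any $\zeta\in\mathbb R^p$, choose $\mu$ to minimize

$$
Q_\zeta(\mu)=\Lambda_+^2\big(\mathbb E_\mu\|\zeta'-\zeta\|^2+\|\bar\zeta-\zeta\|^2\big)-\mathbb E_\mu\|y(\zeta')-\bar y\|^2,
$$

and set $\Phi_+(\zeta)=\bar y$.

Up to a constant and a linear function of $\mu$ that does not depend on $\zeta$, the objective equals $\Lambda_+^2\|\bar\zeta\|^2+\|\bar y\|^2-4\Lambda_+^2\langle\bar\zeta,\zeta\rangle$. Adding the first-order optimality conditions at two points $\zeta_1,\zeta_2$ gives

$$
\|\bar y_1-\bar y_2\|^2\le\Lambda_+^2\big(2\langle\bar\zeta_1-\bar\zeta_2,\zeta_1-\zeta_2\rangle-\|\bar\zeta_1-\bar\zeta_2\|^2\big)\le\Lambda_+^2\|\zeta_1-\zeta_2\|^2.
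$$

So $\Phi_+$ is well defined and $\Lambda_+$-Lipschitz.

If $\zeta\in\mathcal X_0$, the point mass at $\zeta$ has objective zero. With $t=\|\zeta'-\zeta\|$, the minimizer therefore satisfies

$$
\Lambda_+^2\,\mathbb E_\mu t^2\le\mathbb E_\mu\|y(\zeta')-y(\zeta)\|^2\le(\Lambda^2+16)\,\mathbb E_\mu t^2+\delta^2,
$$

by (13). Thus $\mathbb E_\mu t\le\delta/4$. Convexity and (12) give $D(\bar y,W(\zeta))\le2\,\mathbb E_\mu t\le\delta/2$. ∎

*Proof of Theorem 2(b).* Let $J=\lceil\log_2(2/\epsilon)\rceil$ and $\Lambda=\sqrt{32J}$. Let $\mathcal X_0\subseteq\mathcal X$ be a finite $\epsilon/(\Lambda+2)$-net. A constant map into $\mathcal W$ has error at most $2$, by (1) and Lipschitz continuity. Applying Lemma 6 to it $J$ times gives a $\Lambda$-Lipschitz map $\Phi$ with error at most $\epsilon$ on $\mathcal X_0$. By (12), its error on $\mathcal X$ is at most $2\epsilon$.

The learner starts at $w_0=\Phi(\hat z)$, where $\hat z$ is the sample mean. It then takes $I=\lceil\log_2\Lambda^2\rceil$ proximal steps on the whole sample, with $\gamma=1/2$. By the one-step bounds in Appendix A.1,

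$$
\varrho(A)\le\frac{2\Lambda+4I}N\lesssim\frac{\sqrt{\log(1/\epsilon)}}N.
$$

For accuracy, put $\eta=\|\hat z-\mathbb E z\|$. Then $\mathbb E\eta^2\le1/N$ and $D(w_0,W^*)\le2\epsilon+\Lambda\eta$. The function $R-R_S$ is $\eta$-Lipschitz. Applying (4) with $y$ the projection of $w_{t-1}$ onto $W^*$ therefore gives

$$
R(w_t)-R^*\le\tfrac14D^2(w_{t-1},W^*)+\eta^2.
$$

By (1), the first term is at most $\frac12(R(w_{t-1})-R^*)$. Iterating,

$$
R(w_I)-R^*\le2^{-I-1}(2\epsilon+\Lambda\eta)^2+2\eta^2\le\frac{\epsilon^2}8+3\eta^2.
$$

The expectation is at most $\epsilon^2/8+3/N\le\epsilon$. ∎
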